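# A Conservation Law for On-line Learning of Probability Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of Aida's renormalization group algorithm for on-line learning of probability distributions is derived from an approximate conservation law. An explicit function of the hypothesis counts the examples in each lattice cell. One Taylor expansion verifies this, and the $1/N$ learning curve then follows from the variance of a histogram. The proof is rigorous, and it also shows that the algorithm converges with high probability. It corrects the published coefficient by a term that stays bounded as the cut-off grows.

---

Statistical mechanics has shown that learning curves are often universal: the error falls as the number of parameters divided by the number of examples [1]. Field theory extends this kind of analysis to problems in which the unknown is a whole function.

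Bialek, Callan and Strong [2] treated the batch learning of a density in this way. Aida [3] then obtained an on-line algorithm from a prior on derivatives of order $\alpha$, with a coupling that runs with the number of examples $N$. His main result is that, in $D$ dimensions and for $\alpha=D$, the error $\epsilon_N$ in the logarithm of the density $Q^*$ obeys

$$\Big\langle\!\Big\langle\int Q^*\epsilon_N^2\Big\rangle\!\Big\rangle=\frac{V_pV_x}{(2\pi)^D}\,\frac1N, \tag{1}$$

where $V_p$ and $V_x$ are the volumes of momentum and coordinate space. The derivation is formal. It assumes that the hypothesis is near the truth, expands the recursion there, and sorts the random terms by order. The sub-leading term is reported without proof.

Can this law be seen without solving the dynamics of the error? In this letter we show that it can, because the algorithm keeps a histogram in disguise. Equation (1) is not correct as an exact identity. We prove it with its true coefficient, Eq. (17) below, and give counterexamples to the literal formula and to two claims that accompany it.

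The examples $x_1,x_2,\dots$ are independent and have a positive density $Q^*=e^{-\phi^*}$. The volume $V_p$ is finite only if there is a cut-off. As in the simulation of Ref. [3], we therefore divide the region into $M\ge2$ cells of volume $v$, and let $N\to\infty$ on this lattice. Then $V_p=(2\pi)^D/v$, so the coefficient in (1) is $M$.

Fields are constant on cells, $|f|$ is the maximum norm, and the unit length of Ref. [3] is set to one. The field $\delta_i$ equals $1/v$ on the cell of $x_i$ and zero elsewhere. The histogram is $P_N=N^{-1}\sum_{i\le N}\delta_i$.

Let us recall the algorithm. Put $\beta=D/2\alpha\in(0,1)$ and

$$k_N=cN^\beta+k_0,\qquad k_N'=dk_N/dN. \tag{2}$$

The renormalization group prescribes $c=gR$, where $g$ counts loops and $R=[(4\pi)^{D/2-1}4D\,\Gamma(D/2)\sin\pi\beta]^{-1}$. We allow any real $c$ and $k_0$. The hypothesis $Q_N=e^{-\phi_N}$ is updated by

$$\Delta\phi_N\equiv\phi_{N+1}-\phi_N=G_NJ_N,\qquad J_N=-\delta_{N+1}+\mu_NQ_N+\beta k_N'Q_N^\beta, \tag{3}$$

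where

$$\begin{aligned}
\lambda_N&=N-\beta k_N\int Q_N^\beta, &\qquad \mu_N&=1-\beta^2\frac{k_N}{N}\,Q_N(x_{N+1})^{\beta-1},\\
m_N&=\lambda_NQ_N+\beta^2k_NQ_N^\beta, & G_N&=(L+m_N)^{-1}.
\end{aligned} \tag{4}$$

Here $L$ is any fixed lattice version of $(-\nabla^2)^\alpha$. In Ref. [3], $\lambda_N$, $\mu_N$ and $m_N$ are called $(i\hat\lambda)_N$, $\Delta(i\hat\lambda)_N$ and $\xi_N^{-2\alpha}$.

The run starts at a time $N_0\ge1$ from an arbitrary field $\phi_{N_0}$. Fix any $B\ge1+\max(|\phi^*|,|\phi_{N_0}|)$, and consider for the moment fields with $|\phi|\le B+1$. The constants in $O(\cdot)$ may depend on $B$, the lattice, $L$, $\beta$, $c$ and $k_0$, but not on the data, $N$ or $N_0$.

Since $m_N=NQ_N+O(N^\beta)$, for large $N$ the matrix $G_N$ exists and equals $m_N^{-1}+O(N^{-2})$. This is the only estimate on $G_N$ that we need. It also holds if $m_N$ is frozen at the first argument of $G_N$, which gives the lattice form of the Bessel kernel of Ref. [3]. It follows that

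$$m_N\Delta\phi_N=J_N+O(N^{-1}),\qquad \Delta\phi_N=\frac1N\Big(1-\frac{\delta_{N+1}}{Q_N}\Big)+O(N^{\beta-2}). \tag{5}$$

The quantity that counts the examples is

$$\Theta_N=\lambda_NQ_N+\beta k_NQ_N^\beta=NQ_N+\beta k_NT(Q_N),\qquad T(Q)=Q^\beta-Q\int Q^\beta. \tag{6}$$

Regard it as a function of $(N,\phi)$. Its second derivatives in $\phi\phi$, $N\phi$ and $NN$ are $O(N)$, $O(1)$ and $O(N^{\beta-2})$. Along the step $(1,\Delta\phi_N)$ its increment therefore equals its differential up to $O(N^{-1})$. Dropping the index $N$, and using (3) and the first part of (5), we find

$$d\Theta=Q\,d\lambda+\beta k'Q^\beta-m\,\Delta\phi=\delta_{N+1}+(d\lambda-\mu)\,Q+O(N^{-1}). \tag{7}$$

The second part of (5) gives

$$\begin{aligned}
d\lambda&=1-\beta k'\int Q^\beta+\beta^2k\int Q^\beta\Delta\phi\\
&=\mu+\beta\Big(\frac{\beta k}{N}-k'\Big)\int Q^\beta+O(N^{2\beta-2}).
\end{aligned} \tag{8}$$

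By (2), $\beta k/N-k'=\beta k_0/N$. Hence

$$\Theta_{N+1}-\Theta_N=\delta_{N+1}+O(N^{-1}+N^{2\beta-2}). \tag{9}$$

For small $N$ this is trivially true, since both sides are bounded. Summing, we obtain the conservation law

$$\Theta_N=\Theta_{N_0}+\sum_{i=N_0+1}^N\delta_i+O(Nr_N),\qquad r_N=\frac{\log N}{N}+N^{2\beta-2}. \tag{10}$$

No probability has entered. Equation (10) holds for every sequence of examples, for as long as the fields obey $|\phi|\le B+1$.

The same equation shows that the fields do stay bounded. Let $\tau$ be the first time at which $\phi_N$ is undefined or $|\phi_N|>B$. If $\tau=N$ is large, then $|\phi_N|\le B+1$ by (5), so (10) still applies. As $r_N=O(N^{\beta-1})$, it gives

$$Q_N=\Big[\frac{N_0}{N}Q_{N_0}+\Big(1-\frac{N_0}{N}\Big)Q^*\Big]+\frac1N\sum_{i=N_0+1}^N(\delta_i-Q^*)+O(N^{\beta-1}). \tag{11}$$

The bracket lies in $[e^{1-B},e^{B-1}]$, whereas $Q_N$ has left $[e^{-B},e^B]$ in some cell. In that cell the middle term must exceed $a=e^{-B}/2$ in absolute value. By Hoeffding's inequality [4], a sum of at most $N$ independent centred variables of range $1/v$ exceeds $aN$ in absolute value with probability at most $2e^{-2a^2v^2N}$. Thus

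$$\Pr(\tau=N)\le Ce^{-\gamma N}, \tag{12}$$

with $C$ and $\gamma>0$ independent of $N_0$. Small $N$ are covered by enlarging $C$. The event $\Omega=\{\tau=\infty\}$ therefore has probability $1-O(e^{-\gamma N_0})$.

We now read off the error $\epsilon_N=\phi_N-\phi^*$, allowing constants to depend on $N_0$. On $\Omega$, Eqs. (6) and (10) say that

$$Q_N=P_N-\beta cN^{\beta-1}T(Q_N)+O(r_N). \tag{13}$$

In particular $|Q_N-Q^*|=O(|P_N-Q^*|+N^{\beta-1})$, so almost every run in $\Omega$ converges to $Q^*$. Substitute $T(Q_N)=T(Q^*)+O(|Q_N-Q^*|)$ in (13), and use $\epsilon_N=1-Q_N/Q^*+O(|Q_N-Q^*|^2)$. The result is

$$\epsilon_N=\epsilon_N^0+O\big(r_N+|P_N-Q^*|^2\big),\qquad \epsilon_N^0=1-\frac{P_N}{Q^*}+\beta cN^{\beta-1}\frac{T(Q^*)}{Q^*}. \tag{14}$$

The term $\epsilon_N^0$ is exactly Eq. (16) of Ref. [3]. The remainder has root mean square $O(r_N)$, because the binomial fourth moment gives $E|P_N-Q^*|^4=O(N^{-2})$.

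Let $p_j$ be the probability of cell $j$. The histogram is unbiased, and cell $j$ contributes $(1-p_j)/N$ to $E\int Q^*(1-P_N/Q^*)^2$. Hence

$$E\int Q^*(\epsilon_N^0)^2=\frac{M-1}{N}+\beta^2c^2\sigma^2N^{2\beta-2},\qquad \sigma^2=\int (Q^*)^{2\beta-1}-\Big(\int (Q^*)^\beta\Big)^2. \tag{15}$$

Here $\sigma^2$ is the variance of $Q^*(x_1)^{\beta-1}$, which vanishes only for uniform $Q^*$.

It remains to pass to the average $\langle\!\langle\cdot\rangle\!\rangle$ conditional on $\Omega$, where $\Pr(\Omega)>0$. Take $n=\lceil2\gamma^{-1}\log N\rceil$, and replace the first $n$ examples in $\epsilon_N^0$ by independent copies. This moves $\epsilon_N^0$ by $O(n/N)=O(r_N)$, preserves its law, and makes it independent of the event $\{\tau>n\}$. By (12), that event differs from $\Omega$ by probability $O(N^{-2})$. The modified field is bounded, so its conditional mean square is (15) up to $O(N^{-2})$. The triangle inequality now gives

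$$\Big\langle\!\Big\langle\int Q^*\epsilon_N^2\Big\rangle\!\Big\rangle^{1/2}=\Big[\frac{M-1}{N}+\beta^2c^2\sigma^2N^{2\beta-2}\Big]^{1/2}+O(r_N). \tag{16}$$

Setting $\beta=1/2$ completes the proof of the main result.

*For every positive $Q^*$, every initial field and every $B$ as above, the algorithm (3) is defined and stays within $|\phi_N|\le B$ on an event $\Omega$ of probability $1-O(e^{-\gamma N_0})$. For $\alpha=D$, whenever $\Pr(\Omega)>0$, the average over $\Omega$ obeys*

$$\Big\langle\!\Big\langle\int Q^*\epsilon_N^2\Big\rangle\!\Big\rangle=\bigg[\frac{V_pV_x}{(2\pi)^D}-1+\frac{c^2\sigma^2}{4}\bigg]\frac1N+O\Big(\frac{\log N}{N^{3/2}}\Big),\qquad 0\le\sigma^2<V_x. \tag{17}$$

The bracket differs from the coefficient in (1) by at most $\max(1,c^2V_x/4)$, whatever the target and the cut-off. The universal form (1) is thus its leading term for a large cut-off. The simulation of Ref. [3] has $D=2$, $g=V_x=1$ and $M=1600$. For $\alpha=2$ this gives $c=1/8$, and the bracket lies between $1599$ and $1599.004$.

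The restriction to $\Omega$ loses nothing that the expansion of Ref. [3] covers, since any run converging to $\phi^*$ belongs to $\Omega$ once $B$ is large enough. The rest of this letter is not needed for (17). It gives an unconditional version, proves optimality, and examines the remaining claims of Ref. [3].

To average over all data, start late enough for (5) to hold and clip $\phi_N$ to $[-B,B]$ after each step. Before clipping, (5) gives

$$(N+1)Q_{N+1}=NQ_N+\delta_{N+1}+O(N^{\beta-1}).$$

Let $t\ge N_0$ be the first time from which $|P_N-Q^*|\le a$ holds forever. Hoeffding's inequality gives $Et^2<\infty$. After $t$, the histogram lies inside $[e^{-B},e^B]$ with margin $a$, so clipping can only move $Q_N$ towards it. Hence $N|Q_N-P_N|=O(t+N^\beta)$, both before and after clipping, and no clipping occurs after a time $O(t)$. Summing (9) from that time gives (13) and (14) with an extra error $O(t/N)$, a bound which is trivial at earlier times. For the clipped algorithm, (16) and (17) therefore hold with the ordinary expectation, uniformly for $|\phi^*|\le B-1$.

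No estimator can improve on the coefficient $M-1$ throughout a neighbourhood of $Q^*$. This follows from van Trees' argument [5]. Give the cell probabilities a prior density that is the square of a smooth function supported in a small such neighbourhood. Fix a cell $j$, with count $n_j$ and error $\epsilon_j$, and use as coordinates $u=\log p_j$ and the ratios $p_i/(1-p_j)$.

Let $S$ be the $u$-derivative of the logarithm of the joint density of parameters and data. Since $\partial_u\epsilon_j=1$, integration by parts gives $E[\epsilon_jS]=-1$. By the Cauchy–Schwarz inequality, $E[p_j\epsilon_j^2]\,E[S^2/p_j]\ge1$. The data contribute to $S$ the centred term $(n_j-Np_j)/(1-p_j)$, and the prior contributes a fixed square-integrable term. Thus

$$E[S^2/p_j]=N\,E[(1-p_j)^{-1}]+O(1).$$

Summing over $j$ and shrinking the support of the prior yields the lower bound $\sum_j(1-p_j)=M-1$. The rate in (17) is therefore optimal, and its coefficient is within $c^2V_x/4$ of the best possible.

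Three statements of Ref. [3] need correction. First, (1) is not exact. For uniform $Q^*$ the coefficient is $M-1$. The $-1$ comes from the normalization of the histogram, and $c^2\sigma^2/4$ is the square of the bias in $\epsilon_N^0$.

Second, Ref. [3] asserts that the optimal law holds only if $k_N$ follows the renormalization group. A frozen coupling, $c=0$, gives the optimal coefficient $M-1$ in (17). By (16), so does every $\alpha>D$. The decay is slower than $1/N$ when $\alpha<D$, $c\ne0$ and $Q^*$ is not uniform.

Third, Ref. [3] asserts that the term of order $\log N/N$ in $\epsilon_N$ vanishes for $\alpha=D$, and that the correction is $O(N^{\beta-3/2})$ otherwise. For the iteration (3), the remainder $\log N/N$ in (14) is in fact attained for every $\alpha\ge D$. To see this, take $Q^*=1$, $V_x=1$ and $k_0=0$. On $\Omega$, Eq. (13) and the law of the iterated logarithm give $|Q_N-1|^2=O(N^{-1}\log\log N)$ almost surely.

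Let a bar denote the average over $x_{N+1}$ with the past fixed. Then $\bar J_N=Q_N-1+o(N^{-1/2})=o(1)$. Since $G_N$ does not depend on $x_{N+1}$, the two errors in (5) average to $o(N^{-1})$ and $o(N^{-3/2})$. So the errors in (7) and (8) average to $o(N^{-1})$. What is left in (9) is the Taylor remainder

$$\tfrac12NQ_N(\Delta\phi_N)^2-Q_N\Delta\phi_N+O(N^{-3/2}),$$

whose average is $(M-1)/(2N)+o(N^{-1})$. The errors in (9), minus their averages and stopped at $\tau$, are martingale differences of size $O(N^{-1})$, so their sum converges almost surely. Hence $\Theta_N-NP_N\sim\frac12(M-1)\log N$. Since $T(1)=0$, we conclude that, almost surely on $\Omega$,

$$\epsilon_N-\epsilon_N^0\sim-\frac{(M-1)\log N}{2N}. \tag{18}$$

This term comes from the finite size of the step, and it does not affect the coefficient in (17).

We close with the earlier work on which the proof draws. The field $\Theta_N$ is the non-derivative part of Aida's classical equation, whose variation produced the algorithm. He also sums a recursion, but for the leading term of the expanded error. The efficiency of natural gradient learning is due to Amari [6]. In an exponential family, such learning at rate $1/N$ in the mean parameters is a running average [7]. Lee and Toner [8] state this for continuous updates, which gives the exact counterpart of (10) when $k=0$ and $L=0$. Sharia [9] compares general recursive estimators with linear statistics under martingale conditions.

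What we add is that the counting survives the finite step, the smoothing and the running coupling, for every bounded run. Stability and the learning curve then come from the same identity, with no evolution equation for the error and no explicit Green's function. This also explains the universality in (1). At fixed cut-off the bin size $\xi_N$ eventually falls below the lattice spacing, and the learner becomes a histogram with a small bias. The continuum problem, in which the right-hand side of (1) is infinite, is a different question.

---

[1] S. Amari and N. Murata, Neural Comput. **5**, 140 (1993).

[2] W. Bialek, C. G. Callan and S. P. Strong, Phys. Rev. Lett. **77**, 4693 (1996).

[3] T. Aida, Phys. Rev. Lett. **83**, 3554 (1999); arXiv:cond-mat/9911474.

[4] W. Hoeffding, J. Amer. Statist. Assoc. **58**, 13 (1963).

[5] H. L. van Trees, *Detection, Estimation, and Modulation Theory, Part I* (Wiley, New York, 1968); R. D. Gill and B. Y. Levit, Bernoulli **1**, 59 (1995).

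[6] S. Amari, Neural Comput. **10**, 251 (1998).

[7] K. S. Azoury and M. K. Warmuth, arXiv:1301.6677; G. Raskutti and S. Mukherjee, arXiv:1310.7780.

[8] T. Lee and W. Toner, *Order-Invariant Online Learning Forces an Exponential Family*, arXiv:2612.28764, Proposition 6.

[9] T. Sharia, *Recursive Parameter Estimation: Asymptotic Expansion*, arXiv:0705.1783.
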